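# On the Angle Condition for Local and Superlinear Convergence of Secant Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogasawara (2002) proved local superlinear convergence of rank-one and symmetric rank-two secant methods under two power bounds: one on the variation of the Jacobian near a regular zero, and one on the angle between the weighted scale vector and the weighted step. We replace these powers by moduli $\omega\le\tau$ and ask which pairs guarantee convergence for all admissible data in dimension $n\ge2$. We obtain necessary and sufficient conditions for rank-one updates, and for rank-two updates with a definite Jacobian. For rank-two updates with an indefinite Jacobian, our sufficient and necessary conditions differ in general by logarithmic factors. For example, in the Hölder case, rank-one updates tolerate angles of order $(\log\log(1/\sigma))^{-b}$, where $\sigma$ is the error, exactly when $b>1/2$.

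*AMS Mathematics Subject Classification.* 65H10, 90C53, 41A25.

*Key words and phrases.* Secant methods, local and superlinear convergence, angle condition, modulus of continuity.

## §1. Introduction

Let $x_*$ be a solution of the system $F(x)=0$, $x\in\mathbb R^n$, at which $A=F'(x_*)$ is nonsingular. A secant method computes
$$x_{k+1}=x_k-B_k^{-1}F(x_k)$$
and then corrects $B_k$ so that $B_{k+1}s_k=y_k$. Here $s_k=x_{k+1}-x_k$, and $y_k$ equals or approximates $F(x_{k+1})-F(x_k)$. The standard rank-one and symmetric rank-two corrections are
$$B_+=B+\frac{(y-Bs)v^\top}{v^\top s},\tag{1.1}$$
$$B_+=B+\frac{(y-Bs)v^\top+v(y-Bs)^\top}{v^\top s}-\frac{s^\top(y-Bs)}{(v^\top s)^2}vv^\top .\tag{1.2}$$
The vector $v$ is the *scale*. The choice $v=s$ gives the Broyden and Powell symmetric Broyden updates, and $v=y$ in (1.2) gives the DFP update.

The local theory of these methods is due to Broyden, Dennis and Moré [2]. Ogasawara [10, Theorems 2 and 4] showed that it needs only an angle condition on $v$. Suppose that $F'$ is Hölder continuous at $x_*$, that $y$ is correspondingly accurate, and that, for a fixed matrix $M$, the angle between $Mv$ and $M^{-\top}s$ is bounded by a multiple of a positive power of the error. Then both methods converge locally and Q-superlinearly.

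More is known for particular updates. Gay [4] proved that rank-one methods terminate on linear systems within $2n$ steps, and that Broyden's method is $2n$-step quadratically convergent. Explicit rates under Lipschitz-type assumptions appear in [5, 7, 11]. The error in $y$ enters the analysis of Broyden's update only through its square, as used in [6]. For BFGS, Byrd and Nocedal [3] assume summable errors, and An [1] treats a BFGS-accelerated iteration under a square-Dini condition on the Hessian. These works give sufficient conditions. We know of no published result that determines how large the angle may be.

Here we bound the variation of $F'$ and the relative error of $y$ by a modulus $\omega$, and the angle by a modulus $\tau\ge\omega$. Define $t_{j+1}=t_j\omega(t_j)$, starting from a small $t_0>0$. For $n\ge2$, our results on local Q-superlinear convergence are as follows.

| Update | $A$ | Condition | Status |
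|---|---|---|---|
| (1.1) | nonsingular | $\sum\tau(t_j)^2<\infty$ | necessary and sufficient |
| (1.2) | definite | $\sum(\omega\tau)(1/j!)<\infty$ | necessary and sufficient |
| (1.2), $y=F(x_+)-F(x)$ | $MAM^\top$ a multiple of $I$ | $\sum(\omega\tau^2)(1/j!)<\infty$ | necessary and sufficient |
| (1.2) | indefinite | $\sum\tau(1/j!)^2<\infty$ | sufficient |
| (1.2) | indefinite | $j\,\tau(1/j!)^2/\log j\to0$ | necessary, even for linear $F$ |

"Necessary" means that otherwise some $F$, $v$, $y$ obeying the bounds make the method fail from starting data arbitrarily close to $(x_*,A)$. The theorems of [10] are the case in which $\omega$ and $\tau$ are powers.

Section 2 fixes the assumptions and collects the common tools. Sections 3 and 4 treat rank-one and rank-two updates respectively, each proving convergence first and then necessity.

## §2. Notation, Basic Properties and Assumptions

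We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For $u\ne0$ let $P(u)=I-uu^\top/\|u\|^2$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. Thus $\omega(Ct)\le C\omega(t)$ for $C\ge1$. Throughout, $\omega\le\tau$ are moduli and $M$ is a nonsingular matrix.

We call $(F,v,y)$ *admissible* if the following hold with some constant $K$ for $x\ne x_+$ near $x_*$, where $s=x_+-x$ and $\sigma=\max\{\|x-x_*\|,\|x_+-x_*\|\}$.

- **(A1)** $F$ is differentiable near $x_*$, $F(x_*)=0$, and $A=F'(x_*)$ is nonsingular.
- **(A2)** $\|F'(x)-A\|\le K\omega(\|x-x_*\|)$.
- **(SC)** $v\neq0$ and $\sin\angle(Mv,M^{-\top}s)\le K\tau(\sigma)$.
- **(AC)** $\|y-As\|\le K\omega(\sigma)\|s\|$.

The vectors $v$ and $y$ may depend on the history of the run. We call $y$ *exact* if $y=F(x_+)-F(x)$. For (1.2), the matrices $A$ and $B_0$ are always symmetric.

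A method is *locally superlinearly convergent* if there are $\varepsilon,\delta_0>0$ such that every run with $\|x_0-x_*\|<\varepsilon$ and $\|B_0-A\|<\delta_0$ is well-defined and either stops at $x_*$ or converges to $x_*$ Q-superlinearly.

Both updates commute with the substitution
$$(x,F,y,v,B)\mapsto(M^{-\top}x,\ MF,\ My,\ Mv,\ MBM^\top),$$
which affects the assumptions only through $K$. We may also multiply $F,y,B$ on the left by a nonsingular matrix in (1.1), and by a nonzero scalar in (1.2). Hence **in all proofs we take $M=I$**. We also take $A=I$ for (1.1), and for (1.2) when $MAM^\top$ is a multiple of $I$. A definite $A$ is taken to be positive definite.

Put $E_k=B_k-A$, $\sigma_k=\|x_k-x_*\|$, $\omega_k=\omega(\sigma_k)$, $\tau_k=\tau(\sigma_k)$, and
$$u_k=\frac{s_k}{\|s_k\|},\qquad \eta_k=\frac{y_k-As_k}{\|s_k\|},\qquad \xi_k=\frac{F(x_{k+1})-F(x_k)-y_k}{\|s_k\|},$$
$$r_k=\eta_k-E_ku_k,\qquad \rho_k=\|r_k\|,\qquad \kappa_k=\frac{\|s_{k+1}\|}{\|s_k\|}.$$
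Normalize $v_k$ by $v_k^\top u_k=1$. Then $E_{k+1}-E_k$ equals
$$r_kv_k^\top\qquad\text{or}\qquad r_kv_k^\top+v_kr_k^\top-(r_k^\top u_k)v_kv_k^\top,\tag{2.1}$$
and in both cases $E_{k+1}u_k=\eta_k$.

Fix a small $\delta>0$. A run is *controlled up to $N$* if $x_0$ lies in a small ball about $x_*$ on which the assumptions hold, $\tau_0\le\delta$, and $x_k\ne x_*$ and $\|E_k\|\le\delta$ for all $k\le N$. The letters $C$ and $c$ denote positive constants independent of $\delta$, $N$ and the run.

**Lemma 1.** *Let $\delta$ be small and let a run be controlled up to $N$. For $k\le N$, the pair $(x_{k+1},B_{k+1})$ is defined, $\sigma_{k+1}\le\sigma_k/2$, and $\sigma_k/2\le\|s_k\|\le2\sigma_k$. Moreover:*

(a) $\|\eta_k\|+\|\xi_k\|\le C\omega_k$, $\ \|v_k-u_k\|\le C\tau_k$, *and* $\|E_{k+1}-E_k\|_{\rm F}\le C\rho_k$.

(b) $\|E_{k+1}\|\le C_0(\|E_k\|+\omega_k)$ *and* $\sigma_{k+1}\le C_0(\rho_k+\omega_k)\sigma_k$, *with a constant* $C_0\ge1$.

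(c) $\kappa_kB_{k+1}u_{k+1}=-(r_k+\xi_k)$ *if* $k<N$.

(d) $\|E_{k+1}\|_{\rm F}^2\le\|E_k\|_{\rm F}^2-\frac12\rho_k^2+C(\omega_k^2+\tau_k\rho_k)$.

*Proof.* We have $\|B_k^{-1}\|\le C$ and
$$x_{k+1}-x_*=B_k^{-1}\{E_k(x_k-x_*)-[F(x_k)-A(x_k-x_*)]\}.$$
By (A2), this gives $\sigma_{k+1}\le C\delta\sigma_k$, and the first claims follow. Part (a) comes from (AC), (A2), (SC) and (2.1). Parts (b) and (c) follow from (a), the identity $F(x_{k+1})=\|s_k\|(r_k+\xi_k)$, and the bound $\|F(x_{k+1})\|\ge c\sigma_{k+1}$.

For (d), omit the index $k$ and let $P=P(u)$. Replacing $v$ by $u$ in (2.1) changes $E_{k+1}$ by $O(\tau\rho)$ and turns it into
$$EP+\eta u^\top\qquad\text{or}\qquad PEP+\eta u^\top+u\eta^\top-(\eta^\top u)uu^\top .\tag{2.2}$$
Each of these has squared Frobenius norm at most $\|E\|_{\rm F}^2-\|Eu\|^2+2\|\eta\|^2$. Finally, $\|Eu\|^2\ge\rho^2/2-\|\eta\|^2$. □

The next lemma turns an estimate for controlled runs into a convergence theorem. Its use of the arithmetic-geometric mean inequality follows [5, 11].

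**Lemma 2.** *Let $m\in\{2,3\}$, and let $g\ge\omega^m$ be nondecreasing. Suppose that every run controlled up to $N$ satisfies*
$$\|E_N\|^m+\sum_{k<N}\rho_k^m\le C\Big(\|E_0\|^m+\tau_0+\sum_{k<N}g(\sigma_k)\Big).\tag{2.3}$$
*Suppose also that one of the following holds:*

(i) $\sum_j g(1/j!)<\infty$;

(ii) *every such run with $\sigma_0\le\varepsilon$ has $\sum_{k\le N}g(\sigma_k)\le\Gamma(\varepsilon)$, where $\Gamma(0+)=0$.*

*Then the method is locally superlinearly convergent.*

*Proof.* We show by induction that, unless it has stopped at $x_*$, the run is controlled up to $N$ and
$$\|E_N\|+\omega_0\le\delta/C_0,\qquad\sum_{k<N}[C_0(\rho_k+\omega_k)]^m\le1.\tag{2.4}$$
This holds for $N=0$ if $\varepsilon$ and $\delta_0$ are small. Assume it for $N$. By Lemma 1(b), either $x_{N+1}=x_*$ or the run is controlled up to $N+1$.

In case (i), Lemma 1(b), (2.4) and the arithmetic-geometric mean inequality give
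$$\sigma_k\le\varepsilon k^{-k/m}\le\varepsilon/\lfloor k/m\rfloor!\qquad(1\le k\le N).$$
So the bound in (ii) holds for this run with $\Gamma(\varepsilon)=m\sum_jg(\varepsilon/j!)$, which tends to zero by dominated convergence.

In both cases, the right side of (2.3) for $N+1$ is at most $C(\delta_0^m+\tau(\varepsilon)+\Gamma(\varepsilon))$, and $\sum_{k\le N}\omega_k^m\le\Gamma(\varepsilon)$. This gives (2.4) for $N+1$, provided $\varepsilon$ and $\delta_0$ are small, independently of $N$.

By (2.4), $\rho_k+\omega_k\to0$. Lemma 1(b) now gives Q-superlinear convergence. □

For the counterexamples we first prescribe a run and then fit $F$ to it. This is a familiar device; see [9] for a recent use.

**Lemma 3.** *Let $s_k\ne0$ and $f_k\to0$ satisfy*
$$\|s_{k+1}\|\le\|s_k\|/10,\qquad\|f_{k+1}-f_k-As_k\|\le C\omega(\|s_k\|)\|s_k\|.$$
*Put $x_k=-\sum_{j\ge k}s_j$. Then $\frac89\|s_k\|\le\|x_k\|\le\frac{10}9\|s_k\|$. There is a $C^1$ map $F(x)=Ax+\nabla\psi(x)$ satisfying (A1) and (A2) at $x_*=0$ with $F(x_k)=f_k$ for all $k$.*

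*Proof.* The bounds on $\|x_k\|$ come from a geometric series, and they give $\|x_{k+1}\|\le\|x_k\|/8$. The vector
$$g_k=f_k-Ax_k=-\sum_{j\ge k}(f_{j+1}-f_j-As_j)$$
has norm at most $C\omega(\|x_k\|)\|x_k\|$. Take a smooth function $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $1/2$. Set
$$\psi(x)=\sum_k\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\,g_k^\top(x-x_k).$$
The supports of the terms are disjoint, so $\nabla\psi(x_k)=g_k$. On the $k$th support, $\|x\|\ge\|x_k\|/2$. Hence $\|\nabla\psi(x)\|\le C\omega(\|x\|)\|x\|$ and $\|\nabla^2\psi(x)\|\le C\omega(\|x\|)$. □

If the matrices $B_k$ obtained by updating with $(s_k,y_k,v_k)$ satisfy $B_ks_k=-f_k$, then the $x_k$ of Lemma 3 are the iterates of the method for as long as $B_k$ is nonsingular.

## §3. Superlinear Convergence of Rank-one Secant Methods

Choose $t_0>0$ with $\omega(t_0)\le1/2$ and put $t_{j+1}=t_j\omega(t_j)$. Since $t\omega(t)$ is increasing, the convergence of $\sum\tau(t_j)^2$ does not depend on $t_0$.

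We begin with a perturbed form of Gay's termination theorem [4].

**Lemma 4.** *If a run of (1.1) is controlled up to $N\ge k+2n$, then $\sigma_{k+2n}\le C\omega_k^{1/n}\sigma_k$.*

*Proof.* Let $\mu=\min\{\kappa_j:k\le j<k+2n\}$, so that $0<\mu\le2$. Put $\epsilon_i=(C_1/\mu)^i\omega_k$, where $C_1\ge4$ is a large constant. For $i=0,\dots,n$ we construct subspaces $V_i$ with $\dim V_i\le n-i$ such that
$$\operatorname{dist}(u_j,V_i)\le\epsilon_i,\qquad\operatorname{dist}(E_jz,V_i)\le\epsilon_i\|z\|\tag{3.1}$$
for all $z\in V_i$ and $k+2i\le j\le k+2n$.

Take $V_0=\mathbb R^n$. Suppose that $V=V_i$ is given with $i<n$. Write $\epsilon=\epsilon_i$ and $l=k+2i$, and let $\Pi$ be the orthogonal projector onto $V$. If $\epsilon\ge1/2$, we may take $V_{i+1}=\{0\}$. Otherwise $\|\Pi u_l\|\ge1/2$, and
$$V'=\Pi E_{l+1}(V\cap u_l^\perp)\subset V$$
has smaller dimension than $V$. Let
$$D_j=\max\{\operatorname{dist}(E_jz,V'):z\in V,\ \|z\|=1\}.$$
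Since $E_{l+1}u_l=\eta_l$, we have $\|E_{l+1}\Pi u_l\|\le C\epsilon$. Decomposing $z\in V$ along $\Pi u_l$ and $V\cap u_l^\perp$, and using (3.1), we get $D_{l+1}\le C\epsilon$.

For $j>l$ we have $\operatorname{dist}(E_ju_j,V')\le D_j+\epsilon$, and hence $\operatorname{dist}(r_j,V')\le D_j+C\epsilon$. As $\|v_j\|\le2$, (2.1) gives $D_{j+1}\le3D_j+C\epsilon$. Therefore $D_j\le C\epsilon$ for $l<j\le k+2n$. By Lemma 1(c),
$$u_{j+1}=-E_{j+1}u_{j+1}-(r_j+\xi_j)/\kappa_j,$$
so $\operatorname{dist}(u_{j+1},V')\le C\epsilon/\mu$ for $l<j<k+2n$. Thus $V_{i+1}=V'$ satisfies (3.1) if $C_1$ is large.

Since $V_n=\{0\}$, (3.1) forces $\epsilon_n\ge1$, that is, $\mu\le C_1\omega_k^{1/n}$. The claim follows because $\sigma_{j+1}\le4\kappa_j\sigma_j$ and the errors decrease. □

**Theorem 1.** *If $\sum_j\tau(t_j)^2<\infty$, then the rank-one method (1.1) is locally superlinearly convergent for every admissible $(F,v,y)$.*

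*Proof.* Use $C\tau_k\rho_k\le\rho_k^2/4+C'\tau_k^2$ in Lemma 1(d) and sum over $k$. This gives (2.3) with $m=2$ and $g=\tau^2$.

Let $L=4n^2$. For small $\sigma_0$, Lemma 4 gives $\sigma_{k+2n}\le\omega_k^{1/(2n)}\sigma_k$. Applying this $2n$ times, we obtain $\sigma_{k+L}\le\sigma_k\omega(\sigma_k)$ whenever $k+L\le N$. If $\sigma_0\le t_J$, it follows that $\sigma_{iL}\le t_{J+i}$ for $iL\le N$. Hence
$$\sum_{k\le N}\tau_k^2\le L\sum_{j\ge J}\tau(t_j)^2,$$
and Lemma 2(ii) applies. □

For the converse we work in a plane, with $E_k$ vanishing on its orthogonal complement. Given $B=I+E$ and $f\neq0$, write $s=-B^{-1}f=\alpha\hat s$. A choice of $v$ and of $y=\alpha(\hat s+\hat\eta)$ yields
$$\hat r=\hat\eta-E\hat s,\qquad f_+=f+y=\alpha\hat r,\qquad E_+=E+\hat rv^\top/(v^\top\hat s).$$
We say that $(B,f)$ is in *state* $S(b)$ if, in some orthonormal basis of the plane, $E=be_1e_2^\top$ and $f$ is a nonzero multiple of $e_1$. A *step ratio* is a quotient $\|s_+\|/\|s\|$.

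**Lemma 5.** *Let $\theta,\phi,h>0$ be smaller than a suitable absolute constant.*

(a) *If $0<b\le1/19$, four steps lead from $S(b)$ to $S(b')$ with $1+\theta^2/2\le b'/b\le1+\theta^2$. All angles $\angle(v,\hat s)$ are at most $\theta$, and all step ratios lie in $[b\theta\phi/2,\,1/10]$. The first step has $\|y-s\|\le\phi\|s\|$, and the others have $y=s$.*

(b) *If $1/20\le b\le1/19$, four steps with $v=s$ lead from $S(b)$ to $S(b')$ with $0<b'\le h$. All step ratios are at most $1/10$, and one is at least $1/21$. The first step has $\|y-s\|\le2h\|s\|$, and the others have $y=s$.*

*In both cases $\|E\|\le1/10$ throughout.*

*Proof.* (a) Put
$$\beta=b\theta\phi,\qquad a=\frac{\theta\phi(1-b\theta)}{1+\phi},\qquad b'=\frac{b(1+\theta^2)}{1+\theta a}.$$
Take $\hat\eta=\beta(1+b\theta,\theta)^\top$ in the first step and $\hat\eta=0$ afterwards. Direct calculation gives the following table, in which each row produces the next direction $\hat s$.

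| $\hat s^\top$ | $v^\top$ | $E_+$ | $\alpha_+/\alpha$ |
|---|---|---|---|
| $(1,0)$ | $(1,0)$ | $\begin{pmatrix}\beta(1+b\theta)&b\\ \beta\theta&0\end{pmatrix}$ | $-\beta/(1+\beta)$ |
| $(1,\theta)$ | $(1,0)$ | $b\,e_1(-\theta,1)$ | $(\beta+b\theta)/(1-b\theta)$ |
| $(1,a)$ | $(1,\theta)$ | $b'e_1(-a,1)$ | $-b(\theta-a)/(1-ab')$ |
| $(1,0)$ | $(1,0)$ | $b'e_1(0,1)$ | $-ab'$ |

The last step has $\hat r=ab'e_1$, so it ends in $S(b')$. The stated bounds follow from the table and from $\theta\phi/2\le a\le\theta/4$.

(b) Put $d=(b,1)^\top$. Take $\hat\eta=hd$ in the first step and $\hat\eta=0$ afterwards.

The first step, along $e_1$, has ratio $h$, and the next direction is $e_2$. The second step gives $E_+=hde_1^\top$, has ratio $b(1+O(h))$, and leads to the direction $(1,-h)^\top$. The third gives $E_+=\gamma d\,(h,1)$ with $\gamma=h^2/(1+h^2)$. It has ratio $O(h)$ and leads to the direction $d$.

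The fourth step has $\hat r=-\gamma(1+hb)d\ne0$ and ratio $O(h^2)$, and it gives $E_+=\gamma d\,(h,1)P(d)$. This matrix is nonzero because $h\neq b$. So we are in a state $S(b')$ with first basis vector $d/\|d\|$ and $0<b'=O(h^2)$. □

**Theorem 2.** *Let $n\ge2$, let $A$ and $M$ be nonsingular, and suppose that $\sum_j\tau(t_j)^2=\infty$. Then there is an admissible $(F,v,y)$, with $F\in C^1$, $F'(x_*)=A$ and $y$ exact, for which (1.1) is not locally superlinearly convergent.*

*Proof.* Put $\phi_j=\omega(t_{20j})$ and $\theta_j=\tau(t_{20j+20})$. By monotonicity, $\sum\theta_j^2=\infty$. If $\theta_j<\phi_j^2$, then $\phi_{j+1}\le\theta_j<\phi_j/2$, so these indices contribute a finite sum. Hence $\sum_{j\in J}\theta_j^2=\infty$, where $J=\{j:\theta_j\ge\phi_j^2\}$.

Consider a state $S(b)$ with $0<b<1/20$ and pending step $s$. Choose $j_0$ so large that $t_{20j_0}\le\|s\|$, $\phi_{j_0}\le b$, and $\theta_{j_0}$ is small. Apply Lemma 5(a) with $(\theta,\phi)=(\theta_j,\phi_j)$ for the successive $j\in J$ with $j\ge j_0$.

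Every step ratio in cycle $j$ is at least $\phi_j^4/2\ge\phi_j^5$, whereas $t_{20j+20}\le t_{20j}\phi_j^{20}$. By induction, cycle $j$ starts with a step of length at least $t_{20j}$, and its remaining steps and the following one have length at least $t_{20j+20}$. Thus every step satisfies
$$\|y-s\|\le\omega(\|s\|)\|s\|,\qquad\sin\angle(v,s)\le\tau(\|s\|).$$

Since $\sum_J\theta_j^2=\infty$, finitely many cycles bring $b$ into $[1/20,1/19]$. Now apply Lemma 5(b) with $h\le\omega(\|s\|)/2$. Repeat the whole procedure indefinitely, letting $h\to0$.

Lemma 3 realizes the resulting run by an admissible $(F,v,y)$. The run has infinitely many step ratios of at least $1/21$, so it does not converge Q-superlinearly, and neither does any of its tails. The tails that begin after an application of Lemma 5(b) have starting data tending to $(x_*,A)$. □

**Example.** If $\omega(t)=t^p$ with $0<p\le1$, then $\log\log(1/t_j)$ is of order $j$. Hence $\tau(t)=(\log\log(1/t))^{-b}$, for small $t$, guarantees convergence exactly when $b>1/2$. In particular, it is not enough that the angle tend to zero.

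## §4. Superlinear Convergence of Rank-two Secant Methods

For symmetric $X$, let $|X|=(X^2)^{1/2}$. We need two standard trace inequalities, which we prove by the argument used for Klein's inequality.

**Lemma 6.** *For symmetric $X$ and $Y$, we have $\||X|-|Y|\|_{\rm F}\le\|X-Y\|_{\rm F}$ and*
$$\operatorname{tr}|Y|^3\ge\operatorname{tr}|X|^3+3\operatorname{tr}\big(X|X|(Y-X)\big)+\frac{\|Y-X\|_{\rm F}^3}{2\sqrt n}.$$

*Proof.* Let $(\lambda_i,a_i)$ and $(\mu_j,b_j)$ be orthonormal eigensystems of $X$ and $Y$, and put $p_{ij}=(a_i^\top b_j)^2$. Then $\sum p_{ij}=n$, and $\operatorname{tr}f(X)g(Y)=\sum f(\lambda_i)g(\mu_j)p_{ij}$ for all functions $f,g$.

The first inequality follows from $||\lambda|-|\mu||\le|\lambda-\mu|$. The second follows from
$$|\mu|^3-|\lambda|^3-3\lambda|\lambda|(\mu-\lambda)\ge\tfrac12|\mu-\lambda|^3$$
and Jensen's inequality. This scalar bound is obtained by integrating $\big|t|t|-\lambda|\lambda|\big|\ge(t-\lambda)^2/2$. □

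In Lemma 1(d), the angle appears only in the product $\tau_k\rho_k$. For definite $A$, the next estimate allows us to replace $\rho_k$ by $\omega_k$ in such sums.

**Lemma 7.** *Let $A$ be positive definite and $\delta$ small. If a run of (1.2) is controlled up to $N$, and $\nu_0\ge\nu_1\ge\dots\ge\nu_N\ge0$, then*
$$\sum_{k<N}\nu_k\rho_k\le C\Big(\nu_0+\sum_{k<N}\nu_k\omega_k\Big).$$

*Proof.* Let $T_k=\operatorname{tr}|E_k|$, which is the trace norm of $E_k$, and let $q_k=u_k^\top|E_k|u_k$. Splitting $E_k$ into its positive and negative parts shows that $P(u_k)E_kP(u_k)$ has trace norm at most $T_k-q_k$. By (2.2) and $\tau_k\le\delta$,
$$q_k\le T_k-T_{k+1}+C(\omega_k+\delta\rho_k).\tag{4.1}$$

For $k<N$, the matrix $B_{k+1}$ is uniformly positive definite. So Lemma 1(c) gives $|u_{k+1}^\top(r_k+\xi_k)|\ge c\|r_k+\xi_k\|$. With the Cauchy–Schwarz inequality, this yields
$$c\rho_k\le|u_{k+1}^\top E_ku_k|+C\omega_k\le\big(q_k\,u_{k+1}^\top|E_k|u_{k+1}\big)^{1/2}+C\omega_k.$$
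By Lemmas 6 and 1(a), $u_{k+1}^\top|E_k|u_{k+1}\le q_{k+1}+C\rho_k$. Young's inequality then gives
$$\rho_k\le C(q_k+q_{k+1}+\omega_k).\tag{4.2}$$

The weights are nonincreasing and $0\le q_k\le T_k\le C$. Hence
$$\sum_{k<N}\nu_k(T_k-T_{k+1})\le C\nu_0,\qquad\sum_{k<N}\nu_kq_{k+1}\le\sum_{k<N}\nu_kq_k+C\nu_0.$$
Multiply (4.1) and (4.2) by $\nu_k$ and sum. We obtain
$$\sum_{k<N}\nu_k\rho_k\le C\Big(\nu_0+\sum_{k<N}\nu_k\omega_k\Big)+C\delta\sum_{k<N}\nu_k\rho_k,$$
and the last term can be absorbed on the left. □

**Theorem 3.** *Let $(F,v,y)$ be admissible with $A$ symmetric. The rank-two method (1.2) is locally superlinearly convergent in each of the following cases.*

(a) $\sum_j\tau(1/j!)^2<\infty$.

(b) *$A$ is definite and $\sum_j(\omega\tau)(1/j!)<\infty$.*

(c) *$MAM^\top$ is a multiple of $I$, $y$ is exact, and $\sum_j(\omega\tau^2)(1/j!)<\infty$.*

*Proof.* By Lemma 2(i), it suffices to prove (2.3). In case (a), it holds with $m=2$ and $g=\tau^2$, as in Theorem 1. In case (b), sum Lemma 1(d) and apply Lemma 7 with $\nu_k=\tau_k$. This gives (2.3) with $m=2$ and $g=\omega\tau$.

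In case (c) we have $A=I$ and $\xi_k=0$. Let $k<N$ and $X=E_{k+1}$. Since $Xu_k=\eta_k$, we have $\|Xv_k\|\le C\tau_k$. Lemma 1(c) gives $\kappa_k\le C\rho_k$ and $Xr_k=-\kappa_kB_{k+1}Xu_{k+1}$, because $X$ commutes with $B_{k+1}=I+X$. Hence
$$\|Xr_k\|\le C\rho_k(\rho_{k+1}+\omega_k).$$
For any vectors $a,b$ we have $|a^\top X|X|b|\le\|Xa\|\|Xb\|$. Thus (2.1) gives
$$\big|\operatorname{tr}\big(X|X|(E_{k+1}-E_k)\big)\big|\le2\|Xr_k\|\|Xv_k\|+\rho_k\|Xv_k\|^2\le C(\rho_k\rho_{k+1}\tau_k+\rho_k\tau_k^2).$$
Also $\|E_{k+1}-E_k\|_{\rm F}\ge\rho_k$. Lemma 6 with $Y=E_k$ and $c_0=1/(2\sqrt n)$ therefore shows that
$$\operatorname{tr}|E_{k+1}|^3+c_0\rho_k^3\le\operatorname{tr}|E_k|^3+C\rho_k\rho_{k+1}\tau_k+C\rho_k\tau_k^2.$$
For $k<N-1$, Young's inequality gives
$$C\rho_k\rho_{k+1}\tau_k\le\tfrac{c_0}4(\rho_k^3+\rho_{k+1}^3)+C'\rho_k\tau_k^2.$$
For $k=N-1$, the same term is at most $C\tau_0$. Summing over $k$, we get
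$$\operatorname{tr}|E_N|^3+\frac{c_0}2\sum_{k<N}\rho_k^3\le\operatorname{tr}|E_0|^3+C\tau_0+C\sum_{k<N}\tau_k^2\rho_k.$$
Lemma 7 with $\nu_k=\tau_k^2$ now gives (2.3) with $m=3$ and $g=\omega\tau^2$. □

We turn to the converse statements.

**Theorem 4.** *Let $n\ge2$, and let $A=A^\top$ and $M$ be nonsingular. In each case below there is an admissible $(F,v,y)$, with $F$ a $C^1$ gradient and $F'(x_*)=A$, for which (1.2) is not locally superlinearly convergent.*

(a) *$\sum_j(\omega\tau)(1/j!)=\infty$. If $MAM^\top$ is not a multiple of $I$, then $y$ can be taken exact.*

(b) *$MAM^\top$ is a multiple of $I$ and $\sum_j(\omega\tau^2)(1/j!)=\infty$. Here $y$ is exact.*

(c) *$A$ is indefinite and $\limsup_j j\,\tau(1/j!)^2/\log j>0$. Here $F$ is linear and $y$ is exact.*

(d) *$A$ has at least two eigenvalues of each sign and $\sum_j\tau(t_j)^2=\infty$. Here $y$ is exact.*

*In (a)–(c), starting data arbitrarily close to $(x_*,A)$ lead to a singular $B_k$.*

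*Proof of (a) and (b).* We choose orthonormal vectors $e,w$ with $w^\top A^{-1}w\neq0$ and a vector $d=d_1e+d_2w$, as follows.

- If $A$ is not a multiple of $I$, take a plane spanned by eigenvectors for two distinct eigenvalues. Choose an orthonormal basis $e,w$ of it such that $e$ is not an eigenvector and $e^\top Ae\ne0$. Put $d=Ae$. Then $d_2\neq0$, and $w^\top A^{-1}w$ equals $e^\top Ae$ divided by the product of the two eigenvalues.
- If $A=I$, take any orthonormal $e,w$. Put $d=w$ in case (a) and $d=e$ in case (b).

The matrix $A+\lambda ww^\top$ is singular for $\lambda=\lambda_*:=-1/(w^\top A^{-1}w)$.

Consider a cycle of two steps with a small parameter $h\neq0$:
$$s=\alpha e,\qquad f=-\alpha Ae,\qquad y=\alpha(Ae+hd),\qquad v=e+\theta w,$$
$$s'=\alpha'e,\qquad f'=-\alpha'(Ae+hd),\qquad y'=\alpha'Ae,\qquad v'=e.$$
Here $\alpha'=-h\alpha/(1+h)$, and the next cycle starts with $\alpha''=h\alpha'$. In both steps, $y-As$ and $f_+-f-As$ are $O(|h|\|s\|)$, and $y=f_+-f$ if $d=Ae$.

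Suppose that the cycle starts with $B=A+\lambda ww^\top$. Then $Bs=-f$, and the secant equation gives $B's'=-f'$. The two residuals $y-Bs$ and $y'-B's'$ are $\alpha hd$ and $-\alpha'hd$. Adding the two corrections (1.2), we find
$$B''=A+\big[\lambda+h(2d_2\theta-d_1\theta^2)\big]ww^\top.\tag{4.3}$$
Fix the sign of $h$ so that this increment has the sign of $\lambda_*$ for small $\theta>0$. Its size is at least $c|h|\theta$ in case (a), and equals $|h|\theta^2$ in case (b).

Let $h_j=\omega(1/(5j)!)$ and $\theta_j=\tau(1/(5j)!)$. By monotonicity, $\sum h_j\theta_j$ diverges in case (a), and $\sum h_j\theta_j^2$ diverges in case (b). This remains true over $J=\{j\ge j_0:h_j\ge j^{-2}\}$, where $j_0$ is large.

Start with $\alpha=1/(5j_0-5)!$ and perform one cycle with $|h|=h_j$ for each $j\in J$. Cycle $j$ multiplies the step length by at least $j^{-4}/2$, which exceeds $(5j-5)!/(5j)!$. By induction, its steps have length at least $1/(5j)!$. Thus Lemma 3 applies, (AC) holds, and (SC) holds for every $\theta\in[0,\theta_j]$. The resulting $F$ does not depend on the values of $\theta$.

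Now start the method at the beginning of an arbitrarily late cycle, with $B=A$. Use $\theta=\theta_j$ until the next increment in (4.3) would reach or pass $\lambda_*$. In that cycle, choose $\theta$ so that $\lambda_*$ is attained exactly. A singular matrix occurs then, if not earlier.

*Proof of (c).* Let $F(x)=Ax$. We work in a plane spanned by eigenvectors for eigenvalues of opposite signs. After a rotation and a scaling of $F$, we have $A=\begin{pmatrix}0&1\\1&d\end{pmatrix}$ on this plane.

Suppose that $s_k$ is parallel to $(1,a_k)^\top$ and that $E_k=\lambda_kw_kw_k^\top$ with $w_k=(-a_{k-1},1)^\top$. Take the scale $v=(1,m_k)^\top$. Since $\eta_k=0$, we have $E_{k+1}=Q^\top E_kQ$ with $Q=I-s_kv^\top/(v^\top s_k)$. So $E_{k+1}$ has the same form, with
$$\lambda_{k+1}=\lambda_k\Big(\frac{1+m_ka_{k-1}}{1+m_ka_k}\Big)^2.\tag{4.4}$$
Moreover $F(x_{k+1})=-E_ks_k$ is parallel to $w_k$, and is nonzero if $\lambda_k\ne0$ and $a_k\ne a_{k-1}$. If $B_{k+1}$ is nonsingular, the next slope is therefore determined by $(1,a_{k-1})B_{k+1}(1,a_{k+1})^\top=0$, that is,
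$$a_{k+1}+a_{k-1}+d\,a_{k-1}a_{k+1}=\lambda_{k+1}(a_{k+1}-a_k)(a_k-a_{k-1}).\tag{4.5}$$
The matrix $B_{k+1}$ is singular exactly when $\lambda_{k+1}(2a_k+da_k^2)=1$.

Let $\theta>0$ be small and let $N=\lceil2\theta^{-2}\log(1/\theta)\rceil\le\theta^{-3}$. For $0\le i<N$ we prescribe
$$\lambda_{2i}=\lambda_{2i+1}=\Lambda_i:=\frac{(1+\theta^2)^{i-N}}{2\theta+d\theta^2}.$$
Then $\Lambda_0$ is of order $\theta$, and $\Lambda_i\le C/\theta$. Write $a_{2i-1}=p_i$, $a_{2i}=p_i+z_i$ and $X_i=p_{i+1}-p_i-z_i$. Equation (4.5) for $k=2i$, and its difference from the equation for $k=2i+1$, read
$$p_{i+1}+p_i+d\,p_ip_{i+1}=\Lambda_iX_iz_i,\tag{4.6}$$
$$z_{i+1}\big[1+d(p_i+z_i)-\Lambda_{i+1}X_i\big]=-z_i\big[1+d\,p_{i+1}+\Lambda_iX_i\big].\tag{4.7}$$

The map $\iota(p)=-p/(1+dp)$ is an involution. Let $\bar p_i=\theta$ if $N-i$ is even, and $\bar p_i=\iota(\theta)$ otherwise. For $i<N$ put
$$G_i=1+d\bar p_{i-1}-\Lambda_i(\bar p_i-\bar p_{i-1})=\frac{1-\Lambda_i(2\bar p_i+d\bar p_i^2)}{1+d\bar p_i}\in[c\theta^2,C].$$
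Start with $p_0=\bar p_0$ and $z_0=\theta^{12}/G_0$. We claim that
$$\tfrac12\theta^{12}\le|z_i|G_i\le2\theta^{12}\quad(i<N),\qquad|p_i-\bar p_i|\le C\theta^7\quad(i\le N).\tag{4.8}$$

Assume (4.8) up to index $i<N$. For $l\le i$ we have $|z_l|\le C\theta^{10}$, so (4.6) gives $p_{l+1}=\iota(p_l)+O(\theta^{10})$. Because $\iota$ is an involution, $p_{l+1}=p_{l-1}+O(\theta^{10})$ for $1\le l\le i$. Summing at most $N$ such errors proves the bound for $p_{i+1}$.

If $i+1<N$, the two brackets in (4.7) are then $G_{i+1}+O(\theta^6)$ and $G_i+O(\theta^6)$. Thus $|z_{i+1}|G_{i+1}=|z_i|G_i(1+O(\theta^4))$. Since $N\theta^4\le\theta$, the claim follows.

Finally, put $\lambda_{2N}=1/(2p_N+dp_N^2)$, which makes $B_{2N}$ singular. All the prescribed $\lambda_k$ are produced by (4.4) with $|m_k|\le C\theta$. Indeed, we take $m_{2i}=0$, while for odd $k$ we have $\lambda_{k+1}/\lambda_k=1+O(\theta^2)$ and $|a_k-a_{k-1}|\ge\theta$. So every angle is at most $C\theta$, and the run meets a singular matrix by step $2N$.

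It remains to verify (SC). By (4.8),
$$\|F(x_{k+1})\|=\|E_ks_k\|\ge c\theta^{13}\|s_k\|,\qquad\|F(x_k)\|=\|B_ks_k\|\le C\theta^{-1}\|s_k\|.$$
Hence $\|x_k\|\ge c\theta^{30N}\|x_0\|$ along the run.

Take $\theta=10\sqrt{(\log j)/j}$, with $j$ in a subsequence on which $\theta\le C\tau(1/j!)$. Choose $x_0$ so that $s_0$ has slope $a_0$ and $\|x_0\|=(j!)^{-1/2}$. For large $j$ we have $30N\log(1/\theta)\le\frac15j\log j$, so $\|x_k\|\ge1/j!$ throughout. Thus (SC) holds with a constant independent of $j$. As $j\to\infty$, both $x_0$ and $E_0$ tend to zero.

*Proof of (d).* There is a plane $V$ with $z^\top Az'=0$ for all $z,z'\in V$. Carry out the construction of Theorem 2 in $V$, and denote its matrices by $I+G_k$. Replace $f_k$ and $y_k$ by $Af_k$ and $Ay_k$, and put
$$B_k=(I+G_k)^\top A(I+G_k)=A+AG_k+G_k^\top A.$$
These matrices are nonsingular and satisfy $B_ks_k=-Af_k$. Each residual lies in $AV$ and is therefore orthogonal to $s_k$. So the last term of (1.2) vanishes, and (1.2) maps $B_k$ to $B_{k+1}$. Lemma 3 and the last paragraph of the proof of Theorem 2 complete the argument. □

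**Remark.** For indefinite $A$, condition (a) of Theorem 3 is also necessary in two situations. The first is $\tau=O(\omega)$, by Theorem 4(a). The second is when $A$ has at least two eigenvalues of each sign and $\omega(t)\ge(\log(1/t))^{-a}$ for some $a>0$ and all small $t$. In that case $\log(1/t_j)=O(j\log j)$, so $\sum\tau(1/j!)^2=\infty$ implies $\sum\tau(t_j)^2=\infty$, and Theorem 4(d) applies.

**Example.** Let $\tau(t)=(\log(1/t))^{-b}$ for small $t$.

- If $\omega(t)=(\log(1/t))^{-a}$ with $a\ge b>0$, the exact condition for definite $A$ is $a+b>1$. It becomes $a+2b>1$ when $y$ is exact and $MAM^\top$ is a multiple of $I$.
- If $\omega$ is a power and $A$ is indefinite, then $b>1/2$ is sufficient, while $b<1/2$ permits breakdown on a linear system. Rank-one updates tolerate every $b>0$ in this setting.

## §5. Concluding Remarks

For moduli $\omega\le\tau$ and $n\ge2$, we have determined exactly when the angle condition of [10] guarantees local superlinear convergence of rank-one methods, and of rank-two methods at a definite Jacobian. In the rank-one case the angles must be square summable along the sequence $t_j$. In the definite rank-two case the angle matters only through its product with $\omega$.

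Two limitations remain. For an indefinite Jacobian, the gap between Theorems 3(a) and 4(c) is not closed in general; for instance, we do not decide the case where $\omega$ is a power and $\tau(t)=(\log(1/t))^{-1/2}$. Also, the necessity results concern the whole class of admissible data, and do not assert that any particular named update fails.
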